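# A Short Proof of Optimal Regret for One-Sided Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dütting, Guruganesh, Schneider and Wang showed that the optimal regret for maximizing a one-sided Lipschitz function from exact evaluations is $\Theta(\log\log T)$. We give a short, self-contained proof. The algorithm always refines the interval with the largest upper bound, on a grid determined by the slope across that interval. Its analysis uses no potential function and consists of adding up the lengths of two families of intervals. We also include a direct proof of the matching lower bound of Kleinberg and Leighton.

## 1. Introduction

A seller who undercuts the best price slightly loses a little revenue, while one who exceeds it slightly may lose everything. One-sided Lipschitz functions capture this asymmetry. Call $f:[0,1]\to\mathbb R$ *$L$-left-Lipschitz* if $f(x)-f(y)\le L(y-x)$ whenever $x\le y$. Such a function may have any number of upward jumps.

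A learner faces an unknown function of this kind for $T$ rounds. In round $t$ it queries a point $x_t$ and observes $f(x_t)$ exactly. Its *regret* is $R=\sum_{t=1}^T(\sup f-f(x_t))$. We give a new proof of the main theorem of Dütting et al. (2023).

**Theorem 1.1** (Theorems 3.1 and 5.1, rescaled)**.** *For every $T\ge4$, there is an efficient deterministic algorithm whose regret on every $L$-left-Lipschitz function $f:[0,1]\to[0,L]$ is at most*
$$L\,\big(27+32\lceil\log_2\log_2T\rceil\big).$$
*Every algorithm, even a randomized one, has expected regret $\Omega(L\log\log T)$ on some such function.*

The only earlier proof of the upper bound that we know is the original one. Its algorithm switches between two search procedures and reshapes every stored interval whenever the best observed value improves. Its analysis uses a two-part potential, a separate charging argument for the total height of the intervals, and a mixture of immediate and deferred payments.

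Three choices let us do without this machinery.

1. We refine the interval with the largest upper bound instead of the widest one. Stored intervals then need no updates, and the best observed value need not be tracked.
2. We measure height with the monotone function $f(x)+x$. Heights then add up exactly when an interval is split.
3. We count regret once, after the last round, by matching each query with the interval immediately to its left.

The result is a six-line algorithm whose analysis consists of two short lemmas.

**Organization.** Applications and earlier work are discussed below. Section 2 fixes notation and Section 3 proves the lower bound. Section 4 motivates the algorithm through two special cases. Section 5 contains the entire proof of the upper bound and depends only on Section 2.

### 1.1. Applications

Both applications in Dütting et al. (2023) have the form $f(x)=(1-x)q(x)$ with $q:[0,1]\to[0,L]$ nondecreasing. Theorem 1.1 covers them because $f(x)-f(y)\le(y-x)q(x)\le L(y-x)$ for $x\le y$.

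**Example 1: Digital goods.** The price is $1-x$, and $q(x)$ is the fraction of buyers who accept it. Then $f$ is the revenue per buyer.

**Example 2: Linear contracts.** An agent receives a share $x$ of the reward, and $q(x)$ is the expected reward of the agent's best response. Then $f$ is the principal's expected utility.

### 1.2. Related Work

The closest work is Dütting et al. (2023), and we keep several of its ideas. It describes an interval by a width $w$ and a height $h$, scans a tall interval with $\Theta(h/w)$ queries, stops the scan after a sufficiently bad value, and makes progress by squaring the aspect ratio. These ideas extend the search of Kleinberg & Leighton (2003), who proved the $\Theta(\log\log T)$ bound for a single buyer with a fixed value. The hard instances in Section 3, and the plan of forcing constant regret at each of $\log\log T$ scales, are also due to Kleinberg and Leighton.

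Refining the region with the largest upper bound is the classical rule of Piyavskii (1972) and Shubert (1972). Munos (2011) studies it on hierarchical partitions. For two-sided Lipschitz functions on an interval, Gokcesu & Gokcesu (2021) bounded the regret of the Piyavskii–Shubert algorithm by $O(L\log T)$. Ozaki & Liu (2026) improved this to $2L$ by sorting the queries and summing over adjacent pairs. We use the same kind of accounting for intervals of bounded slope. Their argument needs the Lipschitz condition in both directions, and our main new ingredient is the overlap bound that handles steep intervals (Lemma 5.3).

## 2. Preliminaries

Dividing $f$ by $L$, we assume $L=1$. Logarithms are in base two. Write
$$M=\sup f,\qquad \Delta(x)=M-f(x),\qquad g(x)=f(x)+x.$$
We call $\Delta(x)$ the *cost* of querying $x$. The supremum need not be attained. The left-Lipschitz condition says exactly that $g:[0,1]\to[0,2]$ is nondecreasing.

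**Definition 2.1.** The *width*, *height* and *score* of an interval $I=[\ell,r]$ are
$$w=r-\ell,\qquad h=g(r)-g(\ell),\qquad U=g(r)-\ell=f(r)+w.$$

For $x\in I$, monotonicity gives $g(\ell)-r\le f(x)\le g(r)-\ell$, that is,
$$U-w-h\le f(x)\le U.$$

Once $0$ and $1$ have been queried, the queried points cut $[0,1]$ into closed intervals, which we call *cells*. Their scores are known to the learner. Since the cells cover $[0,1]$, a cell $I=[\ell,r]$ of largest score satisfies
$$U\ge M,\qquad\text{and hence}\qquad \Delta(r)\le w\quad\text{and}\quad\Delta(x)\le w+h\ \text{ for all }x\in I.\tag{1}$$

## 3. The $\Omega(\log\log T)$ Lower Bound

For $p\in[0,\frac12)$, let $f_p(x)=1-x$ for $x\ge p$ and $f_p(x)=0$ for $x<p$. This function is $1$-left-Lipschitz. A query $x\ge p$ costs $x-p$, and a query $x<p$ costs at least $\frac12$.

**Theorem 3.1** (Kleinberg & Leighton, 2003)**.** *If $p$ is uniform on $[0,\frac12)$, then every algorithm has expected regret $\Omega(\log\log T)$ on $f_p$.*

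*Proof.* By conditioning on its random choices, we may assume the algorithm is deterministic. Let $T\ge64$, and let $K$ be the largest integer with $(8K)^{2^K}\le T$. Then $K=\Omega(\log\log T)$. For $0\le k\le K$, put
$$N_k=\tfrac14(8K)^{2^k}\le T,\qquad \varepsilon_k=K/N_k.$$
Thus $\varepsilon_0=\frac12$ and $\varepsilon_k/\varepsilon_{k+1}=4N_k$. Starting from $J_0=[0,\frac12)$, cut $J_k$ into $4N_k$ equal half-open parts and let $J_{k+1}$ be the part containing $p$. The length of $J_k$ is $\varepsilon_k$.

Call $k\in\{0,\dots,K-1\}$ *costly* if $R\ge K/4$ or the algorithm queries a point of $J_k\setminus J_{k+1}$ that is smaller than $p$. There are at most $4R$ costly indices. This is clear if $R\ge K/4$, and otherwise each costly index has its own query of cost at least $\frac12$. We show that each $k$ is costly with probability at least $\frac14$, which gives $\mathbb E[R]\ge K/16$.

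Condition on $J_k=[a,a+\varepsilon_k)$, so that $p$ is uniform on this interval. Let $Q$ be the sequence of the first $N_k$ queries that the algorithm makes on $f_a$. The functions $f_a$ and $f_p$ differ only on $[a,p)$. Hence the run on $f_p$ follows $Q$ up to and including the first query in $[a,p)$, and follows all of $Q$ if there is none.

*Case 1: $Q$ avoids $[a,a+\varepsilon_k/2)$.* With probability $\frac14$ we have $p<a+\varepsilon_k/4$. Then all queries of $Q$ are made, and each costs at least $\varepsilon_k/4$. So $R\ge N_k\varepsilon_k/4=K/4$.

*Case 2: $Q$ meets $[a,a+\varepsilon_k/2)$.* The sequence $Q$ meets at most a quarter of the $4N_k$ parts. So with probability at least $\frac12-\frac14$, we have $p\ge a+\varepsilon_k/2$ and $Q$ avoids $J_{k+1}$. Then $Q$ has a first query in $[a,p)$. This query is made, and it lies in $J_k\setminus J_{k+1}$. $\square$

## 4. Algorithmic Warmup

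This section is motivation only.

### 4.1. Bounded Slope

Suppose $h\le Cw$ for every interval. Query $0$ and $1$, and then repeatedly bisect a cell of largest score. At the end, each queried point $x>0$ is the right endpoint of exactly one cell. That cell is half of a cell to which (1) applied, so $\Delta(x)$ is at most $2(C+1)$ times its width. The final widths sum to $1$, so the regret is at most $1+2(C+1)$.

### 4.2. A Single Jump

For $f_p$, the cell containing the jump keeps a height $h\ge\frac12$ however narrow it becomes, and every bisection can cost a constant. Kleinberg and Leighton instead scan this cell from its good end in about $h/w$ equal steps, stopping at the first bad value. The good queries cost at most $w$ each and the bad one costs $O(h)$. So for a total cost of $O(h)$, the ratio $w/h$ is roughly squared.

A scan with $2+\lfloor h/w\rfloor$ steps suits both cases.

## 5. An Optimistic Algorithm

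**Theorem 5.1.** *For $T\ge4$, Algorithm 1 has regret at most $27+32\lceil\log\log T\rceil$ on every $1$-left-Lipschitz function $f:[0,1]\to[0,1]$. It uses $O(\log T)$ arithmetic operations and comparisons per round.*

> **Algorithm 1** Optimistic Scan (halts after $T$ queries)
>
> 1: Query $0$ and $1$.
>
> 2: **loop**
>
> 3: $\quad$ Select the leftmost cell $[\ell,r]$ of largest score, with width $w$ and height $h$.
>
> 4: $\quad$ If $w\le1/T$, query $r$ in all remaining rounds.
>
> 5: $\quad$ Set $n=2+\lfloor h/w\rfloor$.
>
> 6: $\quad$ Query $r-iw/n$ for $i=1,\dots,n-1$, stopping after the first value below $f(r)-w$.

Scores never change, so keeping the cells in a priority queue gives the stated running time.

A cell is *scanned* if line 6 makes at least one query in it. Its *children* are the pieces into which that scan cuts it. This defines a tree whose root $[0,1]$ is scanned and whose leaves are the cells present after round $T$. Every scanned cell satisfies (1) and has $w>1/T$. Moreover,
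$$\text{each child has width at least }w/n,\text{ and each scanned child has width exactly }w/n.\tag{2}$$
Indeed, the only child whose width can differ from $w/n$ is $[\ell,x]$, where $x$ is the last query of the scan, and it can only be wider. In that case either the rounds ran out or $f(x)<f(r)-w$. The latter gives this child a score of $f(x)+x-\ell<f(r)\le M$, so by (1) it is never selected.

Call a scanned cell *steep* if $h\ge4w$. Let $H$ be the sum of the heights of all steep cells in the tree. The regret bound in Theorem 5.1 is immediate from the next two lemmas.

**Lemma 5.2.** $R\le27+4H$.

**Lemma 5.3.** $H\le8\lceil\log\log T\rceil$.

*Proof of Lemma 5.2.* The query at $0$ costs at most $1$. By (1), the queries in line 4 cost at most $1$ in total. The remaining queries are the right endpoints of the leaves, each queried once. We group the leaves by their parent, whose parameters we denote by $w,h,n$.

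If the parent is not steep, then $n\le5$. By (1), the leaf's right endpoint costs at most $w+h\le5w\le25\,w/n$. By (2), this is at most $25$ times the width of the leaf. The widths of all leaves sum to $1$, so these queries cost at most $25$ altogether.

Now let the parent $[\ell,r]$ be steep. The right endpoints of its children are $r$ and the at most $n-1$ points of its scan. Except possibly for the last point of the scan, they all have value at least $f(r)-w$, and so cost at most $2w$ each by (1). The last point costs at most $w+h$. Since $(n-1)w\le w+h$, the total for this parent is at most
$$2(n-1)w+(w+h)\le3(w+h)\le4h.\qquad\square$$

*Proof of Lemma 5.3.* To each steep cell $I=[\ell,r]$, assign the open interval
$$E(I)=\big(g(\ell),\;g(r)-3w\big)\subseteq[0,2].$$
Its length is $h-3w\ge h/4$. We show that no point lies in more than $\lceil\log\log T\rceil$ of these intervals. Adding up their lengths then gives $H/4\le2\lceil\log\log T\rceil$.

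Suppose $y\in E(I_j)$ for distinct steep cells $I_0,\dots,I_k$, and give the parameters of $I_j$ the subscript $j$. Since $g$ is monotone, cells with disjoint interiors are assigned disjoint intervals. So our cells are nested, say $I_0\supset I_1\supset\dots\supset I_k$. For every $j$, (1) gives $U_j\ge M\ge f(r_0)$, and therefore
$$g(r_j)=U_j+\ell_j\;\ge\;f(r_0)+\ell_0=g(r_0)-w_0\;>\;y+2w_0\;>\;g(\ell_j)+2w_0.$$
Thus $h_j>2w_0$ along the whole chain. For $j<k$, the cell $I_{j+1}$ is contained in a scanned child of $I_j$, so (2) gives
$$w_{j+1}\le\frac{w_j}{n_j}\le\frac{w_j^2}{h_j}\le\frac{w_j^2}{2w_0}.$$
The ratios $\rho_j=w_j/(2w_0)$ therefore satisfy $\rho_0=\frac12$ and $\rho_{j+1}\le\rho_j^2$. Since $2w_0\le h_0/2\le1$, we get
$$1/T<w_k\le\rho_k\le2^{-2^k}.$$
Hence $k<\log\log T$, and so $k+1\le\lceil\log\log T\rceil$. $\square$

This completes the proof of Theorem 1.1. The same argument gives two further facts.

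**Remark 5.4** (Unknown horizon)**.** Replace line 4 by the following rule: if $w\le1/t^2$, where $t$ is the current round, query $r$ once and return to line 3. These queries cost at most $\sum_{t\ge3}t^{-2}<1$ in total, and every scanned cell has width greater than $1/T^2$. The regret is therefore at most $27+32\lceil\log\log(T^2)\rceil$ for all $T\ge4$ simultaneously, without restarts.

**Remark 5.5** (Bounded upward slope)**.** Suppose also that $f(y)-f(x)\le\Lambda(y-x)$ for all $x\le y$, where $\Lambda\ge1$ need not be known. In the proof of Lemma 5.3 we then have $\rho_k>w_k/h_k\ge1/(1+\Lambda)$. So Algorithm 1 has regret at most $27+32\lceil\log\log(1+\Lambda)\rceil$, independently of $T$.
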